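# A Direct Proof of the Tell-Tale Theorem for Learning from Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from streams, the data about a language is split among $n$ learners. They may pool their data only finitely often, and $m$ of them must identify the language in the limit. Jain, Stephan and Ye characterized the indexed families learnable in this way by a tell-tale condition which depends only on $\lfloor \frac{n}{m} \rfloor$. We give a simpler, self-contained proof of their theorem. For necessity, a single loop visits the learners in rotation and enumerates the tell-tale sets directly, so that stabilizing sequences for teams need not be defined, shown to exist or approximated. For sufficiency, the team runs Angluin's learner on the pooled data and synchronizes when its guess fails a local test. This needs neither a shared counter nor a repetition-free indexing.

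## 1 Introduction

Suppose that several field workers record the same unknown language in different villages. Each hears only some of its sentences, and they can meet to compare notes only finitely often. After their last meeting, none of them knows what the others go on to hear. One would like to know when a prescribed number of them can nevertheless arrive at a correct grammar.

Jain, Stephan and Ye [5] formalized this question within Gold's model of identification in the limit [4]. In their criterion $[m,n]\mathbf{StreamEx}$, each of $n$ learners reads its own stream and at least $m$ of them must converge to a correct hypothesis. Their main theorem [5, Theorem 8] concerns an indexed family $\{L_0,L_1,\ldots\}$. It says that the family is $[m,n]\mathbf{StreamEx}$-learnable iff one can uniformly enumerate finite sets $E_i\subseteq L_i$ such that at most $\lfloor \frac nm\rfloor$ members of the family lie between $E_i$ and $L_i$. The case $m=n=1$ is Angluin's theorem [1].

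In related work, Charikar, Pabbaraju and Tewari [3] characterized identification with a list of guesses by a nested tell-tale condition. Kleinberg and Wei [6] gave a topological treatment of Angluin's condition for a single learner. Neither paper concerns data split among learners, and the only earlier proof of the stream theorem known to us is the one in [5].

Section 2 describes the model. Section 3 proves the theorem from the definitions alone. Each direction follows Angluin's argument for one learner and ends with a counting step taken from [5]. Section 4 compares the two proofs and records which ideas are borrowed.

## 2 Preliminaries and the Stream Model

A *language* is a subset of $\mathbb N=\{0,1,2,\ldots\}$, and r.e. stands for recursively enumerable. An *indexed family* is a class $\mathcal L=\{L_0,L_1,\ldots\}$ for which "$x\in L_i$" is decidable from $i$ and $x$. A language may have several indices, and the class may be finite. If $E_0,E_1,\ldots$ is a uniformly r.e. sequence of sets, then $E_{i,t}$ is the finite part of $E_i$ enumerated in $t$ steps.

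A *text* is an infinite sequence $T$ of natural numbers and pause symbols $\#$. We write $T[t]$ for its first $t$ entries and $\mathrm{ctnt}(\cdot)$ for the set of numbers in a sequence. A text for $L$ is a text with content $L$. A *streamed text* for $L$ is a tuple $T=(T_1,\ldots,T_n)$ of texts whose contents have union $L$. We put $T[t]=(T_1[t],\ldots,T_n[t])$ and $\mathrm{ctnt}(T[t])=\bigcup_j\mathrm{ctnt}(T_j[t])$.

A *conjecture* is either the symbol ? or an index in a fixed hypothesis space. By default this space is an acceptable numbering $W_0,W_1,\ldots$ of the r.e. sets. Learning is called *exact* if the hypothesis space is the indexed family itself. Indices of an indexed family translate effectively into $W$-indices, so exact learning implies learning in the default sense.

**Definition 1 (Jain, Stephan and Ye [5]).** A *team* consists of algorithms $M_1,\ldots,M_n$, which run on a streamed text $T$ as follows. Let $sync_0=0$. At time $t$, the learner $M_j$ receives $T_j[t]$ and $T[sync_t]$, outputs a conjecture $h_{j,t}$ and decides whether to *request synchronization*. If some learner makes a request, then $sync_{t+1}=t$. Otherwise $sync_{t+1}=sync_t$.

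The team $[m,n]\mathbf{StreamEx}$*-learns* $\mathcal L$ iff, on every streamed text for every $L\in\mathcal L$,

- **(a)** only finitely many requests are made, and
- **(b)** for at least $m$ values of $j$, the sequence $h_{j,0},h_{j,1},\ldots$ is eventually constant and its limit is an index for $L$.

We write $\mathcal L\in[m,n]\mathbf{StreamEx}$ if such a team exists.

Note that a learner can read off $t$ and $sync_t$ from the lengths of its inputs.

## 3 The Characterization Result

**Theorem 2 (Jain, Stephan and Ye [5, Theorem 8]).** *Let $1\le m\le n$ and $k=\lfloor\frac nm\rfloor$, that is, $\frac1{k+1}<\frac mn\le\frac1k$. An indexed family $\mathcal L=\{L_0,L_1,\ldots\}$ belongs to $[m,n]\mathbf{StreamEx}$ iff there are uniformly r.e. finite sets $E_i\subseteq L_i$ such that, for every $i$, at most $k$ languages $L\in\mathcal L$ satisfy $E_i\subseteq L\subseteq L_i$. In that case $\mathcal L$ can be learnt exactly.*

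**Proof.** ($\Rightarrow$): Let $M_1,\ldots,M_n$ learn $\mathcal L$. Given $i$, compute a text $a_0,a_1,\ldots$ for $L_i$ and simulate the team, starting with empty streams. To *feed* a sequence to $M_j$ means to append it to stream $j$ and to append equally many pauses to every other stream. Stage $s=0,1,2,\ldots$ deals with the learner $M_j$ for $j=1+(s\bmod n)$:

1. Feed $a_s$ to $M_j$. Let $p$ be the resulting length of the streams.
2. Search for a finite sequence $\tau$ over $L_i\cup\{\#\}$ such that, if $\tau$ were fed to $M_j$, then at some time $t$ with $p<t\le p+|\tau|$ some learner would request synchronization or $h_{j,t}\ne h_{j,p}$ would hold. When such a $\tau$ is found, feed it to $M_j$ and go to the next stage.

Let $E_i$ be the set of numbers actually fed, not counting the trials during a search. Then $E_i\subseteq L_i$, and $E_i$ is r.e. uniformly in $i$.

If every stage ended, we would obtain a streamed text for $L_i$. By (a), only finitely many stages would contain a request, and each of the others would contain a mind change of its learner. The learners take turns, so none of them would converge, contrary to (b). Hence some stage never ends and $E_i$ is finite. Fix the $j$ and $p$ of that stage.

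Let $L\in\mathcal L$ satisfy $E_i\subseteq L\subseteq L_i$, and continue from time $p$ by feeding a text for $L$ to $M_j$. As $E_i\subseteq L$, the result is a streamed text for $L$. As $L\subseteq L_i$, every initial segment of the text being fed is a candidate $\tau$ in the failed search. So after time $p$ there is no request, and $M_j$ keeps the conjecture $h_{j,p}$. The other learners see only pauses and parts of the fixed streams of length $p$. Thus *all $n$ sequences of conjectures are independent of $L$*.

By (b), each such $L$ needs $m$ of these sequences to converge to indices for it, and no sequence serves two languages. So there are at most $\lfloor\frac nm\rfloor=k$ such $L$.

($\Leftarrow$): Let $T$ be a streamed text for $L\in\mathcal L$, and write $D_t=\mathrm{ctnt}(T[t])$. At time $t$, with $s=sync_t$, the learner $M_j$ applies the following rules. A bounded search which fails returns $0$.

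1. Let $g$ be the least $i\le s$ with $E_{i,s}\subseteq D_s\subseteq L_i$.
2. Request synchronization unless $E_{g,t}\subseteq D_s$ and $\mathrm{ctnt}(T_j[t])\subseteq L_g$.
3. Conjecture the least $e\le t$ with $j\le m\cdot c_t(e)$, where
$$c_t(e)=\mathrm{card}\,\{L_d\cap[0,t]\;:\;d\le e\text{ and }D_s\subseteq L_d\cap[0,t]\subseteq L_g\}.$$

These rules are computable from $T_j[t]$ and $T[s]$. The value $g$ depends only on $T[s]$, so all learners agree on it. Therefore no request is made at time $t$ iff
$$E_{g,t}\subseteq D_s\quad\text{and}\quad D_t\subseteq L_g.\tag{$*$}$$

To verify (a), let $i^*$ be the least $i$ with $E_i\subseteq L\subseteq L_i$. It exists because every index of $L$ qualifies. Each $E_i$ is finite and the sets $D_s$ increase to $L$. So for each fixed $i$, the test in rule 1 is equivalent to $E_i\subseteq L\subseteq L_i$ once $s$ is large. Hence there is an $s_0$ such that $s\ge s_0$ implies $g=i^*$ and $E_{i^*}\subseteq D_s$, and thus implies $(*)$ for every $t$. A request at a time $\ge s_0$ is therefore the last one.

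To verify (b), let $s$ and $g$ have their final values. Then $(*)$ holds for all large $t$, which gives
$$E_g\subseteq D_s\subseteq L\subseteq L_g.$$
Put
$$c(e)=\mathrm{card}\,\{L_d\;:\;d\le e\text{ and }D_s\subseteq L_d\subseteq L_g\}.$$
Since $E_g\subseteq D_s$, we have $c(e)\le k$. Moreover, for each $e$ we have $c_t(e)=c(e)$ for all large $t$. Indeed, it suffices that $[0,t]$ contains $D_s$ and a witness for each true statement $L_d\not\subseteq L_g$ or $L_d\ne L_{d'}$ with $d,d'\le e$.

Now let $e$ be the least index of $L$, and let $r=c(e)$. The language $L$ is first counted at $e$, so $1\le r\le k$ and $c(d)\le r-1$ for all $d<e$. By rule 3, every $M_j$ with $(r-1)m<j\le rm$ converges to $e$. As $rm\le km\le n$, there are $m$ such learners. They use $L_0,L_1,\ldots$ as their hypothesis space, so the learning is exact. $\square$

Applying the theorem to the parameters $m,n$ and to $1,\lfloor\frac nm\rfloor$ gives the further equivalence announced in the introduction of [5].

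**Corollary 3 ([5]).** *Let $1\le m\le n$. An indexed family is in $[m,n]\mathbf{StreamEx}$ iff it is in $[1,\lfloor\frac nm\rfloor]\mathbf{StreamEx}$.*

**Remark 4.** It is noted in [5] that ($\Rightarrow$) extends to arbitrary classes $\mathcal L$ of r.e. languages. The present proof gives this too, since the stages use only an enumeration of $L_i$. Run with $W_i$ in place of $L_i$, they produce uniformly r.e. sets $E_i\subseteq W_i$. Whenever $W_i\in\mathcal L$, the set $E_i$ is finite and at most $k$ members of $\mathcal L$ lie between $E_i$ and $W_i$. This direction also works for every hypothesis space.

## 4 The Present Proof versus the Original Proof

**Necessity.** The argument in [5] rests on stabilizing sequences for teams. After such a sequence, no continuation of the $n$ streams within the target causes a request or a mind change of any of $m$ fixed learners. Besides the counting, that argument has three steps:

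- It uses the existence of a stabilizing sequence. This is [5, Fact 5], a team version of the locking sequence lemma of Blum and Blum [2], stated there without proof.
- It finds a stabilizing sequence in the limit. That this can be done is also stated without proof.
- It forms $E_i$ from the contents of all the approximations.

The present proof replaces all three by one loop. The reason this is possible is that the counting needs much less than a stabilizing sequence. It needs only *one* learner such that feeding that learner alone causes neither a request nor a change of its conjecture. Visiting the learners in rotation must get stuck at such a learner, and the data fed up to that point is already $E_i$. In particular, the construction does not involve $m$.

The device of forcing mind changes until this becomes impossible comes from Blum and Blum [2], and Angluin [1] used it to enumerate tell-tale sets. A stage construction which forces a request or mind changes of all the learners occurs, for a different purpose, in [5, Theorem 14]. Giving pauses to all learners but one and then counting their limits is the idea of [5, Theorem 8]. What we add is the rotation, which joins these ideas with no lemma in between.

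**Sufficiency.** We keep the plan of [5]: settle on an index $g$ with $E_g\subseteq L\subseteq L_g$, and assign $m$ learners to each remaining candidate. In [5] one first passes to a repetition-free indexing. The learners then step a shared counter through all pairs consisting of an index and an enumeration time. One has to check that they can reconstruct this counter from the synchronized data, and that it eventually stops at a suitable pair.

Here the learners keep no state. Rule 1 is Angluin's learner [1] applied to the pooled data, and its convergence is what ends the synchronization. Rule 3 counts sets rather than indices, so repetitions and finite classes need no separate treatment.

## 5 Conclusion

We proved the tell-tale characterization of $[m,n]\mathbf{StreamEx}$ for indexed families directly from the definitions, for all $1\le m\le n$ and with exact learners. Apart from the counting which produces $\lfloor\frac nm\rfloor$, each direction needs one change to the classical argument for a single learner. The adversary attacks the learners in turn, and the team updates Angluin's guess only when one of its members sees that guess fail.

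## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
3. Moses Charikar, Chirag Pabbaraju and Ambuj Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.
4. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
5. Sanjay Jain, Frank Stephan and Nan Ye. Learning from streams. *Algorithmic Learning Theory* (ALT 2009), Springer LNCS 5809, 2009.
6. Jon Kleinberg and Fan Wei. Language generation and identification from partial enumeration: tight density bounds and topological characterizations. arXiv:2511.05295, 2025.
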